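# State Dimension of Convex Reformulations of Discrete Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Parametric discrete optimal control problems with linear state equations, convex constraints and parameters in a cube are considered. We ask how many state variables are needed to reproduce a convex optimal value function with convex, possibly nondifferentiable, stage costs. For Lipschitz convex functions, we characterize the admissible state dimensions by a rank condition and find the exact entropy exponent of the resulting classes. If the total cost is convex on the feasible set and the state is scalar, the stage costs can always be made convex without new states. With a two-dimensional state this fails in the worst possible way. For every odd horizon $N\ge3$ there is such a problem, with polynomial costs and at most two parameters per stage, whose convex reformulations all need $\min\{k,N-k\}$ states at time $k$. That many states suffice for every Lipschitz convex function of the same parameters. If only the optimal value function is convex, the worst case already occurs for a scalar state and smooth costs. Both lower bounds persist under sufficiently small uniform errors.

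**Keywords** Parametric discrete optimal control problems · Optimal value functions · Hidden convexity · State dimension · Metric entropy

**Mathematics Subject Classification** 90C25 · 90C31 · 90C39 · 93B20 · 93C55 · 41A46

## 1 Introduction

In a discrete optimal control problem, the state is the only link between consecutive stages. Its dimension governs the cost of dynamic programming [5], while duality methods rely on convexity of the individual stage costs [14]. One would like a model to have both a small state and convex costs.

When every stage carries a parameter, the problem defines an optimal value function $V$. Its subdifferentials were studied by Kien et al. [12], An and Toan [3], and An, Huong and Xu [2]. The last paper allows nondifferentiable costs and treats nonconvex and convex costs separately. In the convex case $V$ is convex [2, Thm. 9], and fewer assumptions are needed to estimate its subgradients [2, Thm. 10]. But convexity can be hidden. The total cost may be convex although its summands are not, and $V$ may be convex although the total cost is not. *Can such a problem be moved into the convex case, and how many states does this take?*

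The earlier results known to us suggest that no new states are needed. Griewank and Toint [10] made the summands of a partially separable function locally convex by shifting quadratic terms between them. Verschueren et al. [16] convexified linear-quadratic control problems with positive definite reduced Hessian while keeping their structure. In linear realization theory, state dimensions are ranks of off-diagonal matrix blocks [8]. Ranks of mixed Hessians also give the standard lower bounds on the number of real messages needed to compute a function [1,6]. These results do not settle the global question for nonquadratic costs.

This paper determines the worst case for both kinds of hidden convexity, with the parameters ranging over a cube. Every Lipschitz convex function has a trivial convex reformulation, in which the state carries all past parameters or all future ones, whichever are fewer. We prove the following.

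- If the total cost is convex and the state is scalar, no new states are needed (Theorem 3).
- If the total cost is convex and the state is two-dimensional, the trivial reformulation can be optimal at every stage (Theorem 4). The required dimension then grows linearly with the horizon.
- If only $V$ is convex, the trivial reformulation can be optimal for a scalar state, even when scalar convex reformulations exist near every parameter (Theorem 5).

The lower bounds put no restriction on the number of controls or on the regularity of the convex costs. They rest on a rank criterion (Theorem 1) and an entropy estimate (Theorem 2).

Section 2 formulates the problem. Sections 3 and 4 contain the criterion and the entropy estimate. Hidden convexity is treated in Section 5. Examples and concluding remarks follow in Sections 6 and 7.

All state, control and parameter spaces are Euclidean, with norm $\|\cdot\|$. We also use the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and write $t_+=\max\{t,0\}$.

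## 2 Preliminaries

### 2.1 Problem Formulation

Fix $N\ge2$ and positive integers $n_0,\dots,n_{N-1}$ with sum $n$. Put $Q_k=[-1,1]^{n_k}$ and $Q=Q_0\times\dots\times Q_{N-1}$. For $w=(w_0,\dots,w_{N-1})\in Q$, the problem of [2] is to minimize the *total cost*
$$\sum_{k=0}^{N-1}h_k(w_k,x_k,u_k)+h_N(x_N)\tag{2.1}$$
subject to
$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad x_0\in C,\qquad u_k\in\Omega_k.\tag{2.2}$$
Here $x_k\in X_k$, the operators are linear, the sets $C$ and $\Omega_k$ are nonempty and convex, and the costs are real-valued. The infimum $V(w)$ need not be attained. We absorb $h_N$ into $h_{N-1}$ by means of (2.2), and so assume $h_N=0$.

The *profile* of the problem is $d=(d_1,\dots,d_{N-1})$, where $d_k=\dim X_k$. The dimensions of $X_0$ and $X_N$ play no role, and in formulas we put $d_0=d_N=0$. The *full profile* is
$$\bar d_k=\min\{n_0+\dots+n_{k-1},\ n_k+\dots+n_{N-1}\}.$$

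The reachable sets $R_0=C$ and $R_{k+1}=A_kR_k+B_k\Omega_k+T_kQ_k$ are convex. We call the problem

- *stagewise convex* if each $h_k$ is convex on $Z_k:=Q_k\times R_k\times\Omega_k$;
- *jointly convex* if the total cost is convex on the set of all $(w,x,u)$ with $w\in Q$ that satisfy (2.2).

The first property implies the second, and the second implies that $V$ is convex. A *convex reformulation* of a function $V:Q\to\mathbb R$ is a stagewise convex problem, with the same $N$ and $Q_k$, whose optimal value function is $V$.

Our reformulations will often have the form
$$V(w)=\min\Big\{\sum_{k=0}^{N-1}g_k(w_k,x_k,x_{k+1})\ \Big|\ x_k\in E_k,\ 1\le k<N\Big\},\qquad x_0=x_N=0,\tag{2.3}$$
with convex sets $E_k\subset\mathbb R^{d_k}$. This is the case $x_{k+1}=u_k$ of (2.2).

We call $V$ *incompressible* if there is $\delta>0$ such that every stagewise convex problem whose optimal value function is within $\delta$ of $V$ on $Q$ has $d_k\ge\bar d_k$ for all $k$. By definition, this property survives sufficiently small uniform perturbations of $V$.

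### 2.2 Auxiliary Concepts

A *kernel* is a real function $K(w,\ell)$ on a product of two sets. Its *reduced rank* $\operatorname{rk}K$ is the least $r$ for which one can write
$$K(w,\ell)=\alpha(w)+\beta(\ell)+\langle y(w),\lambda(\ell)\rangle,\qquad y(w),\lambda(\ell)\in\mathbb R^r.\tag{2.4}$$
For any fixed $(w^0,\ell^0)$, it equals the ordinary rank of
$$K^\circ(w,\ell)=K(w,\ell)-K(w^0,\ell)-K(w,\ell^0)+K(w^0,\ell^0).$$
Thus $\operatorname{rk}K\le r$ means that certain minors vanish, and this condition is closed under pointwise convergence.

The next lemma is Auerbach's classical maximal-volume argument.

**Lemma 1** *If $\operatorname{rk}K\le r$ and the values of $K$ lie in an interval of length $b$, then (2.4) holds with $\beta$ bounded, $\|y(w)\|_\infty\le1$ and $\|\lambda(\ell)\|_\infty\le2b$.*

*Proof* The functions $K^\circ(w,\cdot)$ are bounded by $2b$ and span a space of dimension at most $r$. From the compact closure of this set of functions, choose a basis $\lambda^1,\lambda^2,\dots$ with largest absolute determinant. By Cramer's rule, every $K^\circ(w,\cdot)$ has coordinates in $[-1,1]$ in that basis. Take these coordinates as $y(w)$, pad with zeros if necessary, and put $\beta=K(w^0,\cdot)$. □

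Let $\mathcal K$ be the class of convex functions on $Q$ that vanish at $0$ and are $1$-Lipschitz for $\|\cdot\|_\infty$. For a class $\mathcal A$ of functions, let $H(\varepsilon,\mathcal A)$ be the logarithm of the least number of uniform balls of radius $\varepsilon$ that cover $\mathcal A$. Bronshtein's theorem [7] gives positive constants $c_1,c_2,\varepsilon_0$, depending only on $n$, such that
$$c_1\varepsilon^{-n/2}\le H(\varepsilon,\mathcal K)\le c_2\varepsilon^{-n/2},\qquad 0<\varepsilon\le\varepsilon_0.\tag{2.5}$$

## 3 Optimal Value Functions of Stagewise Convex Problems

Let $\mathcal L$ be a nonempty family of affine minorants of $V$ on $Q$. For $\ell\in\mathcal L$, write $\ell(w)=\ell(0)+\sum_j\langle p_j,w_j\rangle$ and put
$$\Pi_k(w,\ell)=\sum_{j<k}\langle p_j,w_j\rangle.$$
A stagewise convex problem distributes the gap $V(w)-\ell(w)$ among its stages, as follows.

**Lemma 2** *Let $\delta>0$. Suppose that a stagewise convex problem with profile $d$ has an optimal value function within $\delta$ of $V$ on $Q$. Then there are kernels $0=S_0\le S_1\le\dots\le S_N$ on $Q\times\mathcal L$ such that*
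$$V(w)-\ell(w)\le S_N(w,\ell)\le V(w)-\ell(w)+3\delta$$
*and $\operatorname{rk}(S_k+\Pi_k)\le d_k$ for $1\le k<N$.*

*Proof* Fix $\ell\in\mathcal L$. We first construct affine functions $\psi_k$ on $X_k$, with $\psi_0\equiv\ell(0)-\delta$ and $\psi_N\equiv0$, such that on $Z_k$
$$h_k(w_k,x,u)-\langle p_k,w_k\rangle+\psi_{k+1}(A_kx+B_ku+T_kw_k)-\psi_k(x)\ge0.\tag{3.1}$$

For $x\in R_k$, let $J_k(x)$ be the infimum of $\sum_{j\ge k}(h_j-\langle p_j,w_j\rangle)$ over all $w_j\in Q_j$ and $u_j\in\Omega_j$, starting from $x_k=x$. Since $\ell-\delta$ minorizes the optimal value function, $J_0\ge\psi_0$.

Suppose that $k\le N-2$ and $J_k\ge\psi_k$ on $R_k$. For $z\in R_{k+1}$, put
$$G(z)=\inf\{h_k(w_k,x,u)-\langle p_k,w_k\rangle-\psi_k(x)\mid (w_k,x,u)\in Z_k,\ A_kx+B_ku+T_kw_k=z\}.$$
The infima defining $G(z)$ and $J_{k+1}(z)$ are over nonempty sets. Any value in the first plus any value in the second is nonnegative. Hence $G$ and $J_{k+1}$ are finite convex functions on $R_{k+1}$, and $G+J_{k+1}\ge0$. As they have the same domain, Fenchel's duality theorem [13, Thm. 31.1] gives an affine $\psi_{k+1}$ with
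$$-G\le\psi_{k+1}\le J_{k+1}\quad\text{on }R_{k+1}.$$
The left inequality is (3.1), and the right one continues the induction. For $k=N-1$, (3.1) is the inequality $J_{N-1}\ge\psi_{N-1}$.

For each $w\in Q$, now choose a $\delta$-optimal process $(x(w),u(w))$, independently of $\ell$. Let $S_k(w,\ell)$ be the sum of the left sides of (3.1) over stages $0,\dots,k-1$ of this process. These kernels are nondecreasing in $k$, and
$$S_k+\Pi_k=\sum_{j<k}h_j(w_j,x_j(w),u_j(w))+\psi_k(x_k(w))-\ell(0)+\delta.$$
Since $\psi_k$ is affine and depends only on $\ell$, this has the form (2.4) with $r=d_k$. For $k=N$, the same identity gives the bounds on $S_N$. □

Call $\mathcal L$ *generating* if it is uniformly bounded on $Q$ and its supremum is $V$. Every Lipschitz convex function on $Q$ has a generating family, because it extends to a convex function on $\mathbb R^n$ with the same Lipschitz constant.

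**Theorem 1** *Let $V:Q\to\mathbb R$ be convex and Lipschitz, let $\mathcal L$ be a generating family, and let $d$ be a profile. The following are equivalent.*

(i) *$V$ is a uniform limit of optimal value functions of stagewise convex problems with profile $d$.*

(ii) *There are kernels on $Q\times\mathcal L$ with*
$$0=S_0\le S_1\le\dots\le S_N=V(w)-\ell(w),\qquad \operatorname{rk}(S_k+\Pi_k)\le d_k\quad(1\le k<N).$$

(iii) *$V$ has the form (2.3) with $E_k=[-1,1]^{d_k}$ and with costs $g_k$ that are convex and Lipschitz on the whole space.*

*If these conditions hold and $V\in\mathcal K$, the $g_k$ can be chosen $12$-Lipschitz in each scalar variable.*

*Proof* Clearly (iii) implies (i). Under (i), apply Lemma 2 with $\delta\to0$. The resulting kernels are pointwise bounded, so Tychonoff's theorem gives a cluster point. It satisfies (ii).

Assume (ii). For $1\le k<N$, apply Lemma 1 to the bounded kernel $S_k+\Pi_k$ to obtain $\alpha_k,\beta_k,y_k,\lambda_k$. For $k=0$ and $k=N$, (2.4) holds without a bilinear term, with
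$$\alpha_0=\beta_0=0,\qquad\alpha_N=V,\qquad\beta_N(\ell)=-\ell(0).$$
Define
$$g_k(w_k,x,x')=\sup_{\ell\in\mathcal L}\big[\langle p_k,w_k\rangle+\langle\lambda_k(\ell),x\rangle-\langle\lambda_{k+1}(\ell),x'\rangle+\beta_k(\ell)-\beta_{k+1}(\ell)\big].$$
All coefficients are bounded, so $g_k$ is finite, convex and Lipschitz.

Using the same $\ell$ at every stage gives $\sum_kg_k(w_k,x_k,x_{k+1})\ge\ell(w)$ for all states. Hence this sum is at least $V(w)$. On the other hand, $S_k\le S_{k+1}$ says that
$$g_k(w_k,y_k(w),y_{k+1}(w))\le\alpha_{k+1}(w)-\alpha_k(w).$$
Summing shows that the states $y_k(w)\in E_k$ attain $V(w)$. This proves (iii).

If $V\in\mathcal K$, take for $\mathcal L$ the supporting affine functions with $\|p\|_1\le1$. Then $0\le V-\ell\le4$ and $|\Pi_k|\le1$, so Lemma 1 applies with $b=6$. □

**Corollary 1** *Let $V$ be a Lipschitz convex function that depends only on a set $I$ of scalar coordinates of $w$, and let $0\le k<N$. Suppose that*

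- *for $1\le i\le k$, at most $d_i$ coordinates in $I$ belong to $w_0,\dots,w_{i-1}$;*
- *for $k<j<N$, at most $d_j$ coordinates in $I$ belong to $w_j,\dots,w_{N-1}$.*

*Then $V$ has a convex reformulation with profile $d$. In particular, every Lipschitz convex function on $Q$ has one with profile $\bar d$.*

*Proof* Choose a generating family that depends only on the coordinates in $I$. Put $S_i=0$ for $i\le k$ and $S_j=V-\ell$ for $j>k$. Then $S_i+\Pi_i=\Pi_i$ and
$$S_j+\Pi_j=V(w)-\ell(0)-\sum_{l\ge j}\langle p_l,w_l\rangle,$$
so (ii) holds. For the last assertion, take the largest $k$ with $n_0+\dots+n_{k-1}\le n/2$. □

**Corollary 2** *If $V$ is not incompressible, then for some $k\in\{1,\dots,N-1\}$ and every family $\mathcal L$ of affine minorants there is a kernel $S$ with*
$$0\le S\le V-\ell,\qquad\operatorname{rk}(S+\Pi_k)\le\bar d_k-1.$$

*Proof* There are stagewise convex problems with errors tending to zero and with $d_k<\bar d_k$ for one fixed $k$. Take a cluster point of their kernels $S_k$ from Lemma 2. □

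**Remark 1** The slopes of the $\psi_k$ play the role of the adjoint variables in [2, (5.23)], and (3.1) is the usual duality for convex Bolza problems [14]. Describing reformulations through the gaps between points and valid inequalities is an idea of Yannakakis [19], extended to convex sets in [9]. There the whole gap is factored through a cone. Here the gap is split among the stages, and only the variables shared by consecutive stages are counted.

## 4 Metric Entropy of Convex Optimal Value Functions

Let $\mathcal K_d$ consist of the functions in $\mathcal K$ that have a convex reformulation with profile $d$. No bound is imposed on the costs, the operators or the constraint sets. Put
$$c(i,j)=d_i+n_i+\dots+n_{j-1}+d_j,\qquad D=\max_{0\le k<N}\ \min_{0\le i\le k<j\le N}c(i,j).$$

**Theorem 2** *There are positive constants $c_1,c_2,\varepsilon_0$, depending only on $D$, such that*
$$c_1\varepsilon^{-D/2}\le H(\varepsilon,\mathcal K_d)\le c_2N^{1+D/2}\varepsilon^{-D/2},\qquad0<\varepsilon\le\varepsilon_0.$$

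*Proof* The stages can be covered by integer intervals $[i,j)$ with $c(i,j)\le D$. Choose such a cover of least total length. No member contains another. If two members overlap, say $[i,j)$ and $[i',j')$ with $i<i'<j<j'$, then
$$c(i,i')+c(j,j')\le c(i,j)+c(i',j')\le2D.$$
We could then shorten the first to $[i,i')$ or the second to $[j,j')$. Hence the cover is a partition.

Let $V\in\mathcal K_d$, and take the costs $g_k$ from the last assertion of Theorem 1. On each interval $[i,j)$ of the partition, add these costs and minimize over $x_{i+1},\dots,x_{j-1}$. The result is a convex function on a cube of dimension at most $D$, and it is $12D$-Lipschitz for $\|\cdot\|_\infty$. Subtract its value at the origin.

These at most $N$ functions determine $V$ up to a constant, which is fixed by $V(0)=0$. Approximating each within $\varepsilon/(2N)$ therefore determines $V$ within $\varepsilon$. The upper bound follows from (2.5).

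For the lower bound, choose $k$ attaining the maximum in the definition of $D$. Then $D=e^-+n_k+e^+$, where
$$e^-=\min_{i\le k}(d_i+n_i+\dots+n_{k-1}),\qquad e^+=\min_{j>k}(n_{k+1}+\dots+n_{j-1}+d_j).$$
Let $I$ consist of the coordinates of $w_k$, the $e^-$ coordinates immediately before them, and the $e^+$ coordinates immediately after them. These exist because $d_0=d_N=0$, and they satisfy the hypotheses of Corollary 1. Thus $\mathcal K_d$ contains every function in $\mathcal K$ that depends only on these $D$ coordinates. Apply (2.5) in dimension $D$. □

## 5 Convex Reformulations of Problems with Hidden Convexity

### 5.1 Convex Total Cost

We begin with a one-dimensional splitting lemma. It needs no continuity assumption.

**Lemma 3** *Let $Y,Z$ be convex sets, and let $\pi:Y\to I$ and $\pi':Z\to I$ be affine maps onto an interval $I\subset\mathbb R$. Let $F:Y\to\mathbb R$ and $G:Z\to\mathbb R$ be such that $F(y)+G(z)$ is convex on $\{(y,z)\mid\pi y=\pi'z\}$. Then there is $\varphi:I\to\mathbb R$ for which $F-\varphi\circ\pi$ and $G+\varphi\circ\pi'$ are convex.*

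*Proof* Both $F$ and $G$ are convex on the fibers of their projections, so we may assume that $I$ is not a point. A *section* of $\pi$ over $[r,t]\subset I$ is an affine map $\gamma:[r,t]\to Y$ with $\pi\gamma=\mathrm{id}$. Sections exist, and every segment of $Y$ not contained in a fiber is the image of one. The same holds for $\pi'$.

Write $\varphi[r,s,t]$ for the second divided difference. It suffices to find $\varphi$ such that
$$-(G\circ\gamma')[r,s,t]\le\varphi[r,s,t]\le(F\circ\gamma)[r,s,t]\tag{5.1}$$
for all $r<s<t$ in $I$ and all sections $\gamma$ of $\pi$ and $\gamma'$ of $\pi'$ over $[r,t]$. By hypothesis, the left side never exceeds the right side.

Fix distinct $s_0,s_1\in I$, and let $E=\{t_0<\dots<t_p\}\subset I$ contain them. Define $\varphi_E$ on $E$ by $\varphi_E(s_0)=\varphi_E(s_1)=0$ and
$$\varphi_E[t_{i-1},t_i,t_{i+1}]=\inf_\gamma\,(F\circ\gamma)[t_{i-1},t_i,t_{i+1}].$$
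These infima are finite, and (5.1) holds for consecutive triples. A function on a finite ordered set with nonnegative consecutive second divided differences has all its second divided differences nonnegative. Applying this to $F\circ\gamma-\varphi_E$ and $G\circ\gamma'+\varphi_E$ proves (5.1) for every triple in $E$.

For fixed $t\in E$, (5.1) for the triple formed by $s_0,s_1,t$ bounds $\varphi_E(t)$ independently of $E$. Extend $\varphi_E$ by zero and let $E$ increase. A pointwise cluster point of this net satisfies (5.1) throughout $I$. □

**Theorem 3** *Suppose that the problem (2.1)–(2.2) is jointly convex and that $d_k\le1$ for $1\le k<N$. Then there are functions $\varphi_k:X_k\to\mathbb R$, with $\varphi_0=\varphi_N=0$, such that each cost*
$$h_k(w_k,x_k,u_k)+\varphi_k(x_k)-\varphi_{k+1}(A_kx_k+B_ku_k+T_kw_k)$$
*is convex on $Z_k$. These costs give every feasible process its original total cost.*

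*Proof* Let $\mathcal T_k$ be the convex set of feasible tails, including their parameters, that start at time $k$ in $R_k$. Suppose that $\varphi_k(x_k)+\sum_{j\ge k}h_j$ is convex on $\mathcal T_k$. This holds for $k=0$.

For $k\le N-2$, an element of $\mathcal T_k$ is a pair in $Z_k\times\mathcal T_{k+1}$ whose components give the same $x_{k+1}$. Both factors project onto the interval $R_{k+1}$. Apply Lemma 3 with $F=h_k+\varphi_k$ and $G=\sum_{j>k}h_j$. It yields $\varphi_{k+1}$, makes the $k$th cost convex, and continues the induction. For $k=N-1$, the induction hypothesis is the required convexity. Finally, the added terms telescope. □

If $V$ is also Lipschitz, Theorem 1 replaces these costs by finite convex functions on the whole space, with the same profile and the same $V$.

The proof of Lemma 3 takes an infimum of second differences. In higher dimensions the corresponding objects are symmetric matrices, which do not form a lattice [11]. One might hope that a few extra states would overcome this. The next theorem shows that they do not.

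**Theorem 4** *Let $m\ge1$ and $N=2m+1$. Let $n_m=2$ and $n_k=1$ for $k\ne m$, so that $\bar d_k=\min\{k,N-k\}$. There is a jointly convex problem with*
$$X_k=\mathbb R^2,\qquad x_{k+1}=x_k,\qquad C=[-1,1]^2$$
*and no controls, whose optimal value function is incompressible. Its costs can be chosen to be polynomials whose sum is strongly convex on the feasible set.*

*Proof* We first construct nondifferentiable costs. For $r=0,\dots,m$, let $\nu_r$ be the unit vector in the direction $(m-r,r)$, and put $P_r(x)=\langle\nu_r,x\rangle^2$. For $r\ge1$, put $q_r=P_r-P_{r-1}$. Given $\phi_1,\dots,\phi_m\in C_c^\infty(\mathbb R^2)$, define
$$f(a,x,b)=P_0(x)+\frac12\sum_{r=1}^m\Big[\big(a_r+q_r(x)+\phi_r(x)\big)_++\big(b_r+q_r(x)-\phi_r(x)\big)_+\Big].\tag{5.2}$$

*Step 1: $f$ is convex if the $\phi_r$ are small in $C^2$.* For $\tau\in[0,1]^m$, consider the quadratic form $H_\tau=P_0+\sum_r\tau_rq_r$. Fix a unit vector $v$. Then $H_\tau(v)$ is at least $P_0(v)$ minus the total decrease of the sequence $P_0(v),\dots,P_m(v)$.

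The vectors $\nu_r$ turn monotonically through a right angle, so this sequence changes monotonicity at most once. If it first decreases and then increases, the lower bound equals $\min_rP_r(v)\ge0$. If it first increases and then decreases, the lower bound equals
$$P_0(v)+P_m(v)-\max_rP_r(v)=1-\max_rP_r(v)\ge0.$$
Thus $H_\tau$ is positive semidefinite.

If some $\tau_r=1/2$, then $H_\tau$ is positive definite. Indeed, both forms $H_\tau\pm q_r/2$ are semidefinite, so a null vector of $H_\tau$ lies in both of their kernels, and hence in the kernel of $q_r$. But the matrix of $q_r$ is a nonzero symmetric $2\times2$ matrix of trace zero, so it is nonsingular.

Now $f$ is the maximum, over $s,t\in\{0,1\}^m$, of
$$\frac12\big(\langle s,a\rangle+\langle t,b\rangle\big)+H_{(s+t)/2}(x)+\frac12\sum_r(s_r-t_r)\phi_r(x).\tag{5.3}$$
If $s=t$, the last sum vanishes. If $s\ne t$, the quadratic form is positive definite. Hence all the finitely many functions (5.3) are convex when the $\phi_r$ are small in $C^2$. We assume this, and also $|\phi_r|\le1/2$.

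*Step 2: the control problem.* Order the parameters as
$$w=(a_1,\dots,a_m,z,b_m,\dots,b_1),\qquad z\in[-1,1]^2.$$
Assign each positive-part term of (5.2) to the stage of its parameter. Give the middle stage the cost $P_0(x)+L\|x-z\|$, where $L$ is a Lipschitz constant of $f(a,\cdot,b)$ on $C$, uniform in $(a,b)$. The total cost $f(a,x,b)+L\|x-z\|$ is convex, and its minimum over $x\in C$ is $V(a,z,b)=f(a,z,b)$.

*Step 3: supporting functions.* Taking $s=t=(1,\dots,1,0,\dots,0)$ in (5.3) shows that, for $0\le r\le m$ and $c\in\mathbb R$,
$$\ell_{r,c}(a,z,b)=\frac12\sum_{i\le r}(a_i+b_i)+2c\langle\nu_r,z\rangle-c^2$$
is an affine minorant of $V$. It does not depend on the $\phi_i$.

For $z\in[0,1/2]^2$, let $w(z)$ have middle component $z$ and
$$a_r(z)=-q_r(z)-\phi_r(z),\qquad b_r(z)=-q_r(z)+\phi_r(z).$$
Then $w(z)\in Q$, since $|q_r(z)|\le\|z\|^2\le1/2$. Writing $\ell_r^z=\ell_{r,\langle\nu_r,z\rangle}$, we have
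$$\ell_r^z(w(z))=P_0(z)=V(w(z)),\qquad r=0,\dots,m.\tag{5.4}$$

Fix an integer $M>m^2(m+1)$, and let $z$ range over the grid $\Gamma=\frac1{2M}\{1,\dots,M\}^2$. For each $r$, the number $\langle\nu_r,z\rangle$ takes at most $mM$ values. So the family $\mathcal L=\{\ell_r^z\mid z\in\Gamma,\ 0\le r\le m\}$ has at most $m(m+1)M$ members.

*Step 4: a dimension count.* Suppose that $V$ is not incompressible. Take $k$ and $S$ from Corollary 2, and put $j=\bar d_k\le m$. By (5.4), $S$ vanishes at all pairs $(w(z),\ell_r^z)$. At these pairs, $\Pi_k$ therefore has the form (2.4) with vectors in $\mathbb R^{j-1}$.

If $k\le m$, then $j=k$ and $\Pi_k(w(z),\ell_r^z)=\frac12\sum_{i\le r}a_i(z)$ for $0\le r\le j$. Subtracting the equations for consecutive $r$ eliminates $\alpha$ and gives
$$\tfrac12a_r(z)=\beta(\ell_r^z)-\beta(\ell_{r-1}^z)+\big\langle y(w(z)),\lambda(\ell_r^z)-\lambda(\ell_{r-1}^z)\big\rangle\tag{5.5}$$
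for $1\le r\le j$ and $z\in\Gamma$. If $k>m$, then $j=N-k$, and (5.4) gives, for $0\le r\le j$,
$$\Pi_k(w(z),\ell_r^z)=V(w(z))-\ell_r^z(0)-\tfrac12\sum_{i\le r}b_i(z).$$
After redefining $\beta$ and $\lambda$, we obtain (5.5) with $b_r$ in place of $a_r$.

In either case, the array $(\phi_r(z))_{r\le j,\,z\in\Gamma}\in\mathbb R^{jM^2}$ lies in the image of a polynomial map that does not depend on the $\phi_r$. The variables of this map are the values of $y$, $\beta$ and $\lambda$, and their number is
$$(j-1)M^2+j|\mathcal L|\le(j-1)M^2+m^2(m+1)M<jM^2.$$
The image is thus a null set. There are only finitely many $k$, so almost every array $(\phi_r(z))_{r\le m,\,z\in\Gamma}$ avoids all these conditions. Every sufficiently small array can be interpolated by functions in $C_c^\infty(\mathbb R^2)$ that satisfy the smallness requirements of Step 1. For almost every such array, $V$ is incompressible.

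*Step 5: polynomial costs.* Convolve the total cost, as a function of $(w,x)$ on the whole space, with a product mollifier. This preserves convexity and the form $\sum_kh_k(w_k,x)$. Add $\varepsilon(\|w_k\|^2+\|x\|^2)$ to each cost, and then approximate each cost in $C^2(Q_k\times C)$ by a polynomial. The total cost can be kept strongly convex, while the optimal value function changes uniformly by as little as we wish. It therefore remains incompressible. □

**Remark 2** The $\varphi_k$ in Theorem 3 are storage functions in the spirit of Willems [18]. The convexifications in [10,16] use quadratic ones. Theorem 4 shows that those local and linear-quadratic results have no global nonlinear counterpart for two-dimensional states. This remains so if one allows arbitrary storage functions, new controls, new linear dynamics and any number of extra states bounded independently of the horizon.

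### 5.2 Convex Optimal Value Function

If $\theta:\mathbb R\to\mathbb R$ is convex, Jensen's inequality gives
$$\theta\Big(\sum_kt_k(w_k)\Big)=\min_{x_1,\dots,x_{N-1}\in\mathbb R}\ \sum_{k=0}^{N-1}\frac1N\,\theta\big(N(x_k+t_k(w_k)-x_{k+1})\big),\tag{5.6}$$
where $x_0=x_N=0$. The minimum is attained when all arguments of $\theta$ on the right are equal. For continuous $t_k$, these minimizers are bounded over $Q$. If $\theta$ is also nondecreasing and the $t_k$ are convex, (5.6) is a convex reformulation with a scalar state.

When convexity of the costs is not required, such representations can be glued together.

**Lemma 4** *Let $V$ be continuous on $Q$ and coincide near each point of $Q$ with one of finitely many functions $V_i$. Suppose that each $V_i$ has the form (2.3) with $E_k=\mathbb R$, with $C^\infty$ costs, and with minimizers that can be chosen bounded over $Q$. Then $V$ has the form (2.3) with $C^\infty$ costs and compact intervals $E_k$. The same holds with locally Lipschitz costs in place of $C^\infty$ costs.*

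*Proof* Cover $Q$ by finitely many closed boxes, each in the interior of a larger box on which $V$ equals some $V_i$. For each box, take a copy of the corresponding representation. Add to its $k$th cost a smooth nonnegative function of $w_k$ that vanishes on the $k$th factor of the smaller box and is large outside the $k$th factor of the larger one. After relabeling, $V=\min_iV_i$ on $Q$. Denote the costs of $V_i$ by $g_k^i$.

Translate the states so that the chosen minimizers for different $i$ lie in pairwise disjoint compact intervals $I_i$. Choose smooth cutoffs $0\le\chi_i\le1$, equal to $1$ on $I_i$, with disjoint supports in one compact interval $E$. Take $E_k=E$, and let $b$ bound all $|g_k^i|$ for parameters in $Q$ and states in $E$. Put $\omega_{ik}=\chi_i(x_k)\chi_i(x_{k+1})$, omitting the factors for $x_0$ and $x_N$, and define
$$g_k=\sum_i\omega_{ik}\,g_k^i+\Big(1-\sum_i\omega_{ik}\Big)2Nb.$$

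If $x_1,\dots,x_{N-1}$ all lie in one set $\{\chi_i>0\}$, then $g_k\ge g_k^i$ at every stage, and the total cost is at least $V_i(w)\ge V(w)$. Otherwise some stage costs $2Nb$, and the total cost is at least $Nb\ge V(w)$. The chosen minimizer for an index with $V_i(w)=V(w)$ gives equality. □

**Theorem 5** *Let $N\ge2$, $n_0,\dots,n_{N-1}\ge1$ and $0<\eta<1$ be arbitrary. There is $V\in C^\infty(\mathbb R^n)$, with $\|\nabla^2V-\mathrm{Id}\|\le\eta$ everywhere, such that:*

(i) *on $Q$, it is the optimal value function of a problem with a scalar state, $C^\infty$ costs and compact control sets;*

(ii) *near every point, it coincides with the optimal value function of a problem with a scalar state and convex $C^\infty$ costs;*

(iii) *it is incompressible.*

*Proof* Choose a smooth convex function $\zeta$ on $\mathbb R$ with bounded derivative, $\zeta(0)=1$, and $\zeta=0$ on $[1,\infty)$. For small $\rho>0$, let $\Gamma=(3\rho\mathbb Z^n\cap Q)\setminus\{0\}$, so that $|\Gamma|\ge(3\rho)^{-n}$. For $\sigma\subset\Gamma$, put
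$$V_\sigma(w)=\frac12\|w\|^2+\kappa\rho^2\sum_{c\in\sigma}\zeta\Big(\frac{\|w-c\|^2}{\rho^2}\Big).$$
The summands have disjoint supports. Fix $\kappa>0$, independent of $\rho$ and $\sigma$, so small that $\|\nabla^2V_\sigma-\mathrm{Id}\|\le\eta$ and that $\theta(t)=t/2+\kappa\zeta(t)$ is increasing.

Near any point, $V_\sigma$ equals either $\|w\|^2/2$ or an affine function plus
$$\rho^2\,\theta\Big(\sum_k\|w_k-c_k\|^2/\rho^2\Big)$$
for some $c\in\sigma$. Hence every $V_\sigma$ satisfies (ii) by (5.6), and (i) by Lemma 4.

The $2^{|\Gamma|}$ functions $V_\sigma/(2n)$ belong to $\mathcal K$. Evaluating them on $\Gamma$ shows that their mutual uniform distances are at least $\kappa\rho^2/(2n)$.

Suppose that $V_\sigma$ is not incompressible, and take $k$ from Corollary 2. Regard $(w_0,\dots,w_{k-1})$ and $(w_k,\dots,w_{N-1})$ as the parameters of two stages. By Theorem 1, $V_\sigma/(2n)$ has a two-stage convex reformulation with state dimension $\bar d_k-1$. For this two-stage class,
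$$D\le(n-\bar d_k)+(\bar d_k-1)=n-1.$$
Apply Theorem 2 with $\varepsilon=\kappa\rho^2/(6n)$. A ball of this radius contains at most one of our functions. So at most $(N-1)\exp(c_3\rho^{-(n-1)})$ of them fail to be incompressible, where $c_3$ does not depend on $\rho$. For small $\rho$, this is less than $2^{|\Gamma|}$. □

**Remark 3** At every point, $\nabla^2V_\sigma$ is a multiple of the identity plus a matrix of rank at most one. All its mixed Hessians between past and future parameters therefore have rank at most one. So these ranks, which give lower bounds in [1,6], give no upper bound for convex reformulations.

The functions $V_\sigma$ are of the kind commonly used to prove the lower bound in (2.5). Comparing entropies to exclude a representation goes back to the work of Vitushkin and Kolmogorov on superpositions (see [17]). Normalizing by maximal volume before counting was used by Rothvoß [15] for extended formulations of polytopes.

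## 6 Illustrative Examples

The first example shows how Theorem 1 recovers the familiar quadratic situation (compare [8,16]).

**Example 1** Write a positive definite quadratic form as $V(w)=\frac12\|Lw\|^2$, with $L$ invertible and block lower triangular. Let $\ell_v$ be the tangent affine function at $v\in Q$. Then $V(w)-\ell_v(w)=\frac12\|L(w-v)\|^2$, and we may take
$$S_k(w,\ell_v)=\frac12\sum_{j<k}\|(L(w-v))_j\|^2.$$
Put $w^-=(w_0,\dots,w_{k-1},0,\dots,0)$. Up to a function of $w$ and a function of $v$,
$$S_k+\Pi_k=\sum_{j\ge k}\langle(Lw^-)_j,(Lv)_j\rangle.$$
Its reduced rank is the rank of the lower left block of $L$ at time $k$. This equals the rank of the corresponding block of $\nabla^2V=L^*L$. Thus the mixed Hessian ranks do suffice for these quadratic functions.

The second example shows that, when only $V$ is convex, a linear lower bound can hold with a tolerance independent of the horizon.

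**Example 2** Let $N=2m$ and $n_k=1$ for all $k$. Write $w=(a,b)$ with $a,b\in[-1,1]^m$. Let $\Sigma\subset\{-1,1\}^m$ be a maximal set whose distinct members satisfy $\langle c,c'\rangle\le m/2$. Hoeffding's inequality gives $|\Sigma|\ge e^{m/8}$. Put
$$\ell_c(a,b)=\frac{\langle c,a+b\rangle}{2m}-\frac78,\qquad V=\Big(\max_{c\in\Sigma}\ell_c\Big)_+\in\mathcal K.$$
For $c\ne c'$, we have $\|c+c'\|_1\le3m/2$, and so $\ell_c+\ell_{c'}\le-1/4$ on $Q$. Hence $V$ equals some $(\ell_c)_+$ near each point. By (5.6) and Lemma 4, it is the optimal value function of a problem with a scalar state and locally Lipschitz costs.

Suppose that a stagewise convex problem approximates $V$ within $1/48$. Take $K=S_m+\Pi_m$ from Lemma 2, with $\mathcal L=\{\ell_c\mid c\in\Sigma\}$. Its values lie in an interval of length $49/16$. At $w=(c,c')$ with $c\ne c'$, we have $V(w)=0$ and
$$K(w,\ell_c)\ge\frac12,\qquad K(w,\ell_{c'})\le\Pi_m(w,\ell_{c'})-\ell_{c'}(w)+\frac1{16}=\frac7{16}.$$
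The functions $K(\cdot,\ell_c)$ thus have mutual uniform distances between $1/16$ and $49/16$. They lie in an affine space of dimension at most $d_m+1$. Comparing volumes of balls gives $|\Sigma|\le99^{d_m+1}$, and therefore
$$d_m\ge\frac N{74}-1.$$

## 7 Concluding Remarks

For parameters in a cube, we have determined how many states hidden convexity can cost. A convex total cost can be split into convex stage costs when the state is scalar. With a two-dimensional state, or with a scalar state and only a convex optimal value function, a convex reformulation may need as many states as an arbitrary Lipschitz convex function does.

Two questions remain open. First, the tolerance in Theorem 4 depends on the horizon, and we do not know whether Example 2 has a jointly convex analogue. Second, the kernels in Theorem 1 must be ordered, so the choices at different stages interact. We do not know whether the least state dimensions at the individual stages are always attained by a single convex reformulation.
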